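# Monotone Dinkelbach Methods of Order Three and Beyond, with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zheng and Xia accelerated the Dinkelbach method to an average order of at least $\sqrt5$ by giving up monotonicity. They asked whether a monotone acceleration exists, and whether the order can be raised at little extra cost. We study deterministic methods, in exact arithmetic, that solve one subproblem per iteration and evaluate the data and their gradients at $N$ further feasible points.

For $N=0$, no monotone method improves on the Dinkelbach iterates of any program with polynomial data. For $N\ge1$, we construct a monotone, globally convergent method. On analytic programs in $\mathbb R^n$ with a unique, nondegenerate, interior minimizer, its R-order is at least the root of $\lambda=3+(2N-2)\lambda^{-\lceil n/N\rceil}$. For $n\ge N+2$, no method, monotone or not, guarantees more on this class than the root of $\lambda=3+2N\lambda^{1-\lfloor (n-2)/N\rfloor}$. As $n\to\infty$, the optimal order is therefore $3+\Theta(3^{-n/N})$ for fixed $N\ge2$, and it tends to $\max\{3,e^c\}$ when $N\geq1$ and $(N\ln n)/n\to c$.

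**Keywords:** Fractional programming, Dinkelbach method, Monotone convergence, Convergence order, Lower bounds

## 1 Introduction

We consider the fractional program
$$
\alpha^*=\min_{x\in\mathcal F}R(x),\qquad R(x)=\frac{f_1(x)}{f_2(x)}. \tag{FP}
$$
Here $\mathcal F\subset\mathbb R^n$ is compact, the data $f_1,f_2$ are continuously differentiable near $\mathcal F$, and $f_2>0$ on $\mathcal F$. The parametric approach of Dinkelbach [4] finds $\alpha^*$ as the unique zero of the convex, increasing function
$$
g(\alpha)=\max_{x\in\mathcal F}\{-f_1(x)+\alpha f_2(x)\}. \tag{1}
$$
We call (1) the *subproblem* at $\alpha$ and write $x_\alpha$ for a maximizer. Two standard properties are used throughout.

- $f_2(x_\alpha)\in\partial g(\alpha)$. Hence $g(\alpha)/(\alpha-\alpha^*)$ lies between $\min_{\mathcal F}f_2$ and $\max_{\mathcal F}f_2$.
- The corresponding tangent vanishes at $D(\alpha):=\alpha-g(\alpha)/f_2(x_\alpha)=R(x_\alpha)\ge\alpha^*$.

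Solving (1) is a global optimization problem, whereas evaluating $R$ and $\nabla R$ at one point is usually cheap. This paper determines how much such evaluations can accelerate the iteration.

### 1.1 Preliminaries

**Notation.** Vector norms are Euclidean and matrix norms are spectral. The coordinate vectors are $e_1,\dots,e_n$, and $P_{\mathcal F}(x)$ is any nearest point of $\mathcal F$ to $x$. For $\gamma\le\alpha^*\le\alpha$, let $S(\gamma,\alpha)$ be the zero of the secant of $g$ through $\gamma$ and $\alpha$, with $S(\alpha^*,\alpha^*)=\alpha^*$. For $b,M\ge0$, let $\lambda(b,M)\ge3$ be the unique positive root of
$$
\lambda=3+b\lambda^{-M}.
$$

**Order.** Put $E_k=|\alpha_k-\alpha^*|$. The *order* (R-order) of $\{\alpha_k\}$ is
$$
\liminf_{k\to\infty}\big(\max\{0,\ln(1/E_k)\}\big)^{1/k},
$$
where $\ln(1/0)=\infty$. It measures the average order per iteration: if $E_k\to0$ and $E_{k+l}\le CE_k^s$ with $s>1$, the order is at least $s^{1/l}$.

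**Methods.** A *method with $N$ evaluations* is a deterministic rule that is given $\mathcal F$ and a number $\alpha_0\ge\alpha^*$. Iteration $k=0,1,\dots$ has two parts.

1. The method submits $\alpha_k$. It receives a maximizer $x_k$ of (1), with the values and gradients of $f_1,f_2$ at $x_k$.
2. It chooses at most $N$ points of $\mathcal F$, one after another, and receives the values and gradients of $f_1,f_2$ at each.

Every choice may depend on all earlier answers. Memory and exact arithmetic are unrestricted, and a method that stops repeats its last parameter.

A method is *monotone* if $\alpha^*\le\alpha_{k+1}\le\alpha_k$ for all polynomial data and all choices of maximizers. This is a condition on the parameters at which (1) is solved, not on a running minimum of ratios. The methods we construct satisfy it for all $C^1$ data.

**Regular programs.** We call (FP) *regular* if $f_1,f_2$ are real analytic near $\mathcal F$, and $R$ has a unique minimizer $x^*$, which is interior to $\mathcal F$ and satisfies $\nabla^2R(x^*)\succ0$.

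Let $\omega(n,N)$ be the supremum of the orders that a method with $N$ evaluations can guarantee on all regular programs in $\mathbb R^n$. Let $\omega_{\rm mon}(n,N)$ be the same supremum over monotone methods.

### 1.2 Overview of accelerated Dinkelbach methods

The Dinkelbach iteration $\alpha_{k+1}=D(\alpha_k)$ is monotone. It converges superlinearly [10], and quadratically when $g\in C^2$. Pardalos and Phillips [8] added secant lower bounds. Chen, Zheng and Xia [3] refined their scheme to
$$
\bar\gamma_{k+1}=S(\bar\gamma_k,\bar\alpha_k),\qquad 
\bar\alpha_{k+1}=\min\{D(\bar\alpha_k),D(\bar\gamma_{k+1})\}. \tag{2}
$$
It uses two subproblems per iteration, and its lower bounds converge cubically for $g\in C^2$.

The paper [3] also gives a non-monotone method with one subproblem per iteration and average order at least $\sqrt5$ for sufficiently smooth $g$. It closes with two questions: whether a higher order is possible without substantial overhead, and whether a monotone method can be accelerated.

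Wang, Chen and Xia [12] then obtained order $1+\sqrt3$ with a safeguarded inverse Hermite method, whose parameters may cross the root. Interpolation with longer memory gives local orders approaching $3$ [11]. For the smallest eigenvalue of a positive definite Toeplitz matrix, Mackens and Voss [6] obtained cubic convergence by projecting onto the span of earlier solution vectors. Their argument relies on the eigenvalue structure.

### 1.3 Overview of lower bounds

Brent, Winograd and Wolfe [2] proved that root finders using values and first derivatives cannot guarantee an order above $3$, even with unlimited memory. Wang, Chen and Xia [12] determined the minimax rates for nonsmooth $g$ and for Hölder smoothness up to $4$. Their bounds also cover methods that see the maximizers of (1).

Neither result allows further evaluations of $f_1$ and $f_2$. We show that two such evaluations per iteration break the barrier of order $3$, so a different lower bound is needed.

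### 1.4 Our contributions

**Theorem 1.1.** *For every $n$, $\omega_{\rm mon}(n,0)=2$. For $N\ge1$ and $n\ge N+2$,*
$$
\lambda\Big(2N-2,\Big\lceil \frac nN\Big\rceil\Big)\le\omega_{\rm mon}(n,N)\le\omega(n,N)\le\lambda\Big(2N,\Big\lfloor\frac{n-2}N\Big\rfloor-1\Big). \tag{3}
$$
*The first inequality holds for all $n\ge1$. As $n\to\infty$, both $\omega_{\rm mon}(n,N)$ and $\omega(n,N)$*

- *equal $3+\Theta(3^{-n/N})$ if $N\ge2$ is fixed;*
- *tend to $\max\{3,e^c\}$ if $N\ge1$ and $(N\ln n)/n\to c\in[0,\infty)$.*

On regular programs, this answers both questions of [3] within our model.

First, monotone acceleration is impossible from subproblems alone, but one extra evaluation raises the monotone order from $2$ to at least $3$. With two evaluations, a monotone method exceeds $3$ in every dimension.

Second, for fixed $N\ge1$, the best order valid in all dimensions is exactly $3$. A fixed gain over $3$ first becomes possible at about $n/\log_3n$ evaluations per iteration.

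We also prove two complementary results.

- For polynomial data and connected $\mathcal F$, scheme (2) is optimal, bracket by bracket, among monotone interval methods that alternate lower and upper subproblems (Theorem 2.4).
- A two-point monotone method has order at least $1+\sqrt3$ when the data and the one-sided branch of maximizers are $C^2$. Active constraints are allowed (Theorem 3.5).

### 1.5 Organization

Section 2 treats monotone methods that use only subproblems. Section 3 constructs the monotone accelerated methods. Section 4 proves the lower bound and completes the proof of Theorem 1.1. Section 5 concludes with two open problems.

## 2 Monotone methods without extra evaluations

A monotone method must be safe on every program consistent with the answers it has received. The following lemma supplies the extreme programs.

**Lemma 2.1.** *Let the data be polynomial and let $\varepsilon>0$. Suppose that (1) has been solved at finitely many parameters $\beta_j$, and let $Z\neq\emptyset$ be the set of returned maximizers.*

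*(a) Some polynomial numerator is consistent with all answers and has optimal value at least $\min_ZR-\varepsilon$.*

*(b) Let $\mathcal F$ be connected. Let $\gamma<\alpha$ be two of the $\beta_j$, with $\gamma\le\alpha^*\le\alpha$ and no $\beta_j$ strictly between them. Then some polynomial numerator is consistent with all answers and has optimal value at most $S(\gamma,\alpha)+\varepsilon$.*

*Proof.* The polynomial $\Pi(x)=\prod_{z\in Z}\|x-z\|^2$ vanishes with its gradient on $Z$ and is positive elsewhere.

(a) The numerator $f_1+T\Pi$ is consistent for every $T\ge0$. The compact set $\{x\in\mathcal F:R(x)\le\min_ZR-\varepsilon\}$ does not meet $Z$, so $\Pi$ is bounded away from zero on it. A large $T$ gives the claim.

(b) Let $\sigma$ be the slope of the secant and write $S=S(\gamma,\alpha)$. Since $f_2(x_\gamma)\le\sigma\le f_2(x_\alpha)$, there is $w\in\mathcal F$ with $f_2(w)=\sigma$. Define
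$$
s(x)=\min_j\{f_1(x)-\beta_jf_2(x)+g(\beta_j)\}.
$$
This function is continuous, nonnegative on $\mathcal F$, and zero on $Z$. By convexity, $g(\beta_j)\ge\sigma(\beta_j-S)$ for all $j$, with equality at $\gamma$. Hence $s(w)=f_1(w)-\sigma S$.

If $s(w)\le\sigma\varepsilon$, then $R(w)\le S+\varepsilon$ and we keep $f_1$. Otherwise $w\notin Z$, and we set
$$
q(x)=\Pi(x)\big(b-T\|x-w\|^2\big),\qquad b=\frac{s(w)-\sigma\varepsilon}{\Pi(w)}.
$$
We have $b\Pi<s$ in a neighborhood of $w$. For large $T$, we have $q\le0$ outside that neighborhood. Thus $q\le s$ on $\mathcal F$, so $f_1-q$ is consistent with all answers. Its ratio at $w$ is $S+\varepsilon$. ∎

In the rest of this section, a selection $\alpha\mapsto x_\alpha$ is fixed for the program under consideration.

**Lemma 2.2.** *If $\beta$ lies between $\alpha^*$ and $\beta'$, then $D(\beta)\le D(\beta')$. If $\alpha^*\in[\bar\gamma,\bar\alpha]\subset[\gamma,\alpha]$, then $S(\gamma,\alpha)\le S(\bar\gamma,\bar\alpha)$.*

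*Proof.* Let $\beta\ne\beta'$, and let $l,l'$ be the tangents at these points. The affine function $l-l'$ is nonnegative at $\beta$ and nonpositive at $\beta'$. It is therefore nonnegative on the half-line that starts at $\beta$ and points away from $\beta'$. This half-line contains $D(\beta)$, so $l'(D(\beta))\le0$. This proves the first claim.

On $[\bar\gamma,\bar\alpha]$, the chord over $[\gamma,\alpha]$ lies above the chord over $[\bar\gamma,\bar\alpha]$. This proves the second claim. ∎

**Theorem 2.3.** *On every program with polynomial data, a monotone method with $N=0$ satisfies $\alpha_k\ge\alpha_k^{\rm D}$ for all $k$, where $\{\alpha_k^{\rm D}\}$ is the Dinkelbach sequence starting from $\alpha_0$.*

*Proof.* The method chooses the same $\alpha_{k+1}$ on the programs of Lemma 2.1(a), and it must be monotone on them. Letting $\varepsilon\to0$ and using Lemma 2.2 and induction, we obtain
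$$
\alpha_{k+1}\ge\min_{j\le k}D(\alpha_j)=D(\alpha_k)\ge D(\alpha_k^{\rm D})=\alpha_{k+1}^{\rm D}. \qquad ∎
$$

A *monotone interval method* is a deterministic rule that starts from $\gamma_0\le\alpha^*\le\alpha_0$. It solves (1) at $\gamma_0,\alpha_0,\gamma_1,\alpha_1,\dots$ in this order and makes no other evaluations. For all polynomial data and all choices of maximizers, its intervals $[\gamma_k,\alpha_k]$ must be nested and contain $\alpha^*$.

**Theorem 2.4.** *Let $\mathcal F$ be connected and the data polynomial. Every monotone interval method satisfies $[\gamma_k,\alpha_k]\supset[\bar\gamma_k,\bar\alpha_k]$ for all $k$, where (2) starts from the same interval.*

*Proof.* Assume the inclusion for $k$. Lemma 2.1(b) forces $\gamma_{k+1}\le S(\gamma_k,\alpha_k)$; this is trivial if $\gamma_k=\alpha_k$. By Lemma 2.2, $\gamma_{k+1}\le\bar\gamma_{k+1}\le\alpha^*$. Lemmas 2.1(a) and 2.2 then give
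$$
\alpha_{k+1}\ge\min\{D(\alpha_k),D(\gamma_{k+1})\}\ge\bar\alpha_{k+1}. \qquad ∎
$$

**Example 1.** Let $\mathcal F=[-\frac12,1]^n$, $f_1=\frac12\|x\|^2$ and $f_2=1+\langle e_1,x\rangle$. This program is regular, with $\alpha^*=0$. On $[-\frac12,1]$, we have $x_\alpha=\alpha e_1$ and $g(\alpha)=\alpha+\alpha^2/2$.

Put $\kappa(\alpha)=\alpha/(\alpha+2)$. The secant through any two distinct parameters $\alpha,\beta$ of this range vanishes at $\alpha\beta/(\alpha+\beta+2)$, and
$$
\kappa\Big(\frac{\alpha\beta}{\alpha+\beta+2}\Big)=\kappa(\alpha)\kappa(\beta),\qquad \kappa(D(\alpha))=\kappa(\alpha)^2. \tag{4}
$$
From $\alpha_0=1$, the Dinkelbach method gives $\kappa(\alpha_k^{\rm D})=3^{-2^k}$. From $[-\frac12,\frac14]$, scheme (2) gives $\kappa(\bar\gamma_k)=-3^{-3^k}$ and $\kappa(\bar\alpha_k)=3^{-2\cdot3^k}$.

On this program, therefore, every monotone method with $N=0$ has order at most $2$. Both sequences of every monotone interval method have order at most $3$.

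## 3 Monotone accelerated Dinkelbach methods

### 3.1 Motivation

The ratio at any feasible point is a safe next parameter. Moreover, an error $\theta$ in the location of $x^*$ should cost only $O(\theta^2)$ in the ratio. We therefore extrapolate the maximizers, as is classical for penalty trajectories [5].

Write $v_j=g(\alpha_j)$. Interpolating $x_j$ as a function of $v_j$ over an index set $J_k$, and evaluating at $v=0$, gives
$$
\hat x_k=\sum_{j\in J_k}x_j\prod_{i\in J_k\setminus\{j\}}\frac{v_i}{v_i-v_j},\qquad \theta_k:=\prod_{j\in J_k}v_j. \tag{5}
$$
For finite *memory* $m\ge2$, we take $J_k=\{\max\{0,k-m+1\},\dots,k\}$. For $m=\infty$, we take $J_k=\{\lfloor k/2\rfloor,\dots,k\}$. When $m=2$, formula (5) is the momentum step
$$
\hat x_k=x_k+\frac{v_k}{v_{k-1}-v_k}(x_k-x_{k-1}).
$$

### 3.2 The algorithms

**Algorithm 3.1** (memory $m$, two evaluations). For $k=0,1,\dots$:

1. Solve (1) at $\alpha_k$. Stop if $v_k=0$. Otherwise compute (5).
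2. Set $w_k=P_{\mathcal F}(\hat x_k)$ and $w_k'=P_{\mathcal F}\big(w_k-\nabla R(w_k)/(k+1)\big)$.
3. Set $\alpha_{k+1}=\min\{R(x_k),R(w_k),R(w_k')\}$.

To exceed order $3$, we correct $\hat x_k$ by multivariate secant steps [13], refreshing the coordinate directions cyclically as in [9]. Each evaluation point is deliberately displaced by slightly more than its own error. The displacement does not affect the order, and it lets the same gradient serve later as a sample of the Hessian.

Put $M=\lceil n/N\rceil$ and $u_{k,r}=e_{1+((kN+r)\bmod n)}$.

**Algorithm 3.2** ($N\ge1$ evaluations). For $k=0,1,\dots$:

1. Solve (1) at $\alpha_k$. Stop if $v_k=0$. Otherwise compute (5) with $m=\infty$, and put $\sigma_k=k!\,\theta_k$.
2. Evaluate at $w_k=z_{k,1}=P_{\mathcal F}(\hat x_k+\sigma_ku_{k,1})$.
3. If $k\ge M$, let $y_1,\dots,y_n$ be the last $n$ points $z_{j,r}$ with $j<k$. Form the matrices $V_k$ and $Y_k$ whose $i$th columns are, respectively,
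$$
\frac{y_i-w_k}{\|y_i-w_k\|},\qquad\frac{\nabla R(y_i)-\nabla R(w_k)}{\|y_i-w_k\|}.
$$
Set
$$
B_k=Y_kV_k^{-1},\qquad \eta_k=k\,\|V_k^{-1}\|\Big(\sigma_k+\max_i\|y_i-w_k\|\Big).
$$
The iteration is *accepted* if all these quantities are defined, $B_k$ is invertible, and $\eta_k\le1$.
4. For $r=1,\dots,N-1$, evaluate at
$$
z_{k,r+1}=\begin{cases}P_{\mathcal F}\big(z_{k,r}-B_k^{-1}\nabla R(z_{k,r})+\eta_k^r\sigma_ku_{k,r+1}\big)&\text{if accepted},\\ P_{\mathcal F}(\hat x_k+\sigma_ku_{k,r+1})&\text{otherwise}.\end{cases}
$$
5. Set $\alpha_{k+1}=\min\{R(x_k),R(z_{k,1}),\dots,R(z_{k,N})\}$.

Both algorithms use projections onto $\mathcal F$, so their overhead is small only when $\mathcal F$ is simple. Algorithm 3.2 also uses dense linear algebra. Its purpose is to establish the attainable order.

### 3.3 Global convergence

**Theorem 3.1.** *For all $C^1$ data and all $\alpha_0\ge\alpha^*$, both algorithms are well defined and satisfy $\alpha^*\le\alpha_{k+1}\le D(\alpha_k)\le\alpha_k$. They either stop at $\alpha^*$ or converge to it.*

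*Proof.* The parameter $\alpha_{k+1}$ is a feasible ratio and is at most $R(x_k)=\alpha_k-v_k/f_2(x_k)$. Before termination, the $v_k$ are thus positive and strictly decreasing, so (5) is defined. Moreover,
$$
E_{k+1}\le E_k-\frac{v_k}{f_2(x_k)}\le\Big(1-\frac{\min_{\mathcal F}f_2}{\max_{\mathcal F}f_2}\Big)E_k. \qquad ∎
$$

### 3.4 Asymptotic convergence rate analysis

We assume from now on that the run is infinite. Constants may depend on the program, the run, $m$ and $N$, but not on $k$. The analysis has three steps.

- Lemmas 3.2–3.4 bound the extrapolation error and convert error recurrences into orders.
- Theorem 3.5 gives the order of Algorithm 3.1.
- Lemmas 3.6 and 3.7 locate the points $z_{k,r}$, and Theorem 3.8 gives the order of Algorithm 3.2.

**Assumption 1** (for memory $m$). The data are $C^2$ near $\mathcal F$. There are $\delta>0$ and a map $X:[0,\delta]\to\mathbb R^n$ such that the returned maximizer is $x_\alpha=X(g(\alpha))$ whenever $0<g(\alpha)\le\delta$. If $m<\infty$, then $X\in C^m[0,\delta]$. If $m=\infty$, then $X$ extends analytically to a neighborhood of $0$.

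Since $\alpha^*\le R(x_\alpha)\le\alpha$, the point $x^*:=X(0)$ is optimal. The assumption concerns only parameters above $\alpha^*$. It does not require $\mathcal F$ to be convex or $x^*$ to be interior.

**Lemma 3.2.** *Regular programs satisfy Assumption 1 for every $m$.*

*Proof.* The function $f_1-\alpha^*f_2=f_2\,(R-\alpha^*)$ has the unique minimizer $x^*$ on $\mathcal F$, with Hessian $f_2(x^*)\nabla^2R(x^*)\succ0$. By compactness, all maximizers of (1) tend to $x^*$ as $\alpha\to\alpha^*$. The analytic implicit function theorem shows that $x_\alpha$ is unique and analytic near $\alpha^*$. Then $g$ is analytic there, and it has an analytic local inverse because $g'(\alpha^*)>0$. ∎

Put $L_k=\ln(1/v_k)$. Since $v_k/E_k$ is bounded above and below, the order equals $\liminf L_k^{1/k}$.

**Lemma 3.3.** *Under Assumption 1, there are $c,C>0$ such that both algorithms satisfy, for large $k$,*
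$$
L_k\ge c\,2^k,\qquad \|\hat x_k-x^*\|\le C^{|J_k|}\theta_k.
$$

*Proof.* We have $v_k\ge f_2(x^*)E_k$ and $\|x_k-x^*\|=O(v_k)$. Hence
$$
E_{k+1}\le E_k\,\frac{f_2(x_k)-f_2(x^*)}{f_2(x_k)}=O(E_k^2).
$$
Together with $E_k\to0$, this gives the first bound.

For large $k$, all nodes $v_j$ with $j\in J_k$ lie in any prescribed interval $[0,\delta']$. Put $r=|J_k|$. The Lagrange remainder bounds each coordinate of $\hat x_k-x^*$ by $\theta_k\max_{[0,\delta']}\|X^{(r)}\|/r!$. This proves the second bound for finite $m$. For $m=\infty$, it follows from Cauchy's estimates. ∎

**Lemma 3.4.** *Suppose that, for large $k$, $L_k\ge c2^k$ and*
$$
L_{k+1}\ge\sum_{i=0}^rb_iL_{k-i}-O(k^2),
$$
*where $b_i\ge0$ and $b_0>0$. Then the order is at least every $p>1$ with $\sum_ib_ip^{-i-1}>1$.*

*Proof.* Choose $0<\varepsilon<b_0$ so that $\sum_ib_ip^{-i-1}-\varepsilon/p\ge1$. For large $k$, the $O(k^2)$ term is at most $\varepsilon L_k$. Choose $c'>0$ with $L_k\ge c'p^k$ at $r+1$ consecutive large indices. Induction extends this bound to all later indices. ∎

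Let $\rho_m>1$ solve $2\sum_{i=1}^m\rho^{-i}=1$. Thus $\rho_2=1+\sqrt3$, $\rho_3\approx2.92$ and $\rho_\infty=3$.

**Theorem 3.5.** *Under Assumption 1, Algorithm 3.1 has order at least $\rho_m$. If $x^*$ is interior, the same holds with $w_k'$ omitted.*

*Proof.* There is $K$ such that
$$
|R(y)-R(w)-\langle\nabla R(w),y-w\rangle|\le\tfrac K2\|y-w\|^2\qquad(y,w\in\mathcal F). \tag{6}
$$
For nearby points this follows from Taylor's theorem, and for the remaining pairs from compactness.

We use the standard projected gradient comparison (cf. [1]). Let $\tau=k+1\ge K$. The point $w_k'$ minimizes
$$
y\mapsto R(w_k)+\langle\nabla R(w_k),y-w_k\rangle+\tfrac\tau2\|y-w_k\|^2
$$
over $\mathcal F$. Comparing with $y=x^*$ and applying (6) twice yields
$$
R(w_k')-\alpha^*\le\tau\|w_k-x^*\|^2\le4\tau\|\hat x_k-x^*\|^2.
$$
If $x^*$ is interior, then $\nabla R(x^*)=0$, and (6) gives the same bound for $R(w_k)-\alpha^*$.

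By Lemma 3.3,
$$
L_{k+1}\ge2\sum_{j\in J_k}L_j-O(k).
$$
Lemma 3.4 proves the claim for finite $m$. For $m=\infty$, we may retain any fixed number of the most recent terms, and $\rho_m\to3$ as $m\to\infty$. ∎

For Algorithm 3.2, define the radii $s_{k,r}=\eta_k^{r-1}\sigma_k$ in accepted iterations and $s_{k,r}=\sigma_k$ otherwise. On a regular program, Lemmas 3.2 and 3.3 give, for large $k$,
$$
s_{k,r}\le\sigma_k\le k!\,v_k\le k!\,e^{-c2^k}. \tag{7}
$$

**Lemma 3.6.** *On a regular program, $z_{k,r}=x^*+s_{k,r}\,(u_{k,r}+o(1))$ as $k\to\infty$, for $1\le r\le N$.*

*Proof.* It suffices to prove the expansion for the points before projection. These then tend to the interior point $x^*$, so the projections are eventually inactive.

By Lemma 3.3, $\|\hat x_k-x^*\|=o(k!\,\theta_k)=o(\sigma_k)$. This settles the case $r=1$ and all iterations that are not accepted.

Consider an accepted iteration and put $H=\nabla^2R(x^*)$. The columns of $V_k$ are unit vectors, so $\|V_k^{-1}\|\ge1$. Hence $\sigma_k$ and all $\|y_i-w_k\|$ are at most $\eta_k/k\le1/k$.

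Since $\nabla^2R$ is Lipschitz near $x^*$, each column of $Y_k-HV_k$ has norm $O(\sigma_k+\max_i\|y_i-w_k\|)$. Therefore
$$
\|B_k-H\|=O(\eta_k/k),\qquad\|B_k^{-1}\|=O(1).
$$
Suppose the expansion holds for $z=z_{k,r}$. Then
$$
z-B_k^{-1}\nabla R(z)-x^*=B_k^{-1}\big[(B_k-H)(z-x^*)+O(s_{k,r}^2)\big]=O(\eta_ks_{k,r}/k),
$$
because $s_{k,r}\le\eta_k/k$. The right side is $o(s_{k,r+1})$, which proves the expansion for $r+1$. ∎

**Lemma 3.7.** *On a regular program, every sufficiently late iteration is accepted, and $\eta_k\le6k\,\sigma_{k-M}$.*

*Proof.* Let $k-M\le j<k$ and $1\le r\le N$. Since $\alpha_k\le R(z_{j,r})$ and $\nabla R(x^*)=0$, Lemma 3.6 gives $v_k=O(s_{j,r}^2)$. By (7),
$$
\frac{\sigma_k}{s_{j,r}}=O(k!\,s_{j,r})=O\big((k!)^2e^{-c2^{k-M}}\big)\longrightarrow0.
$$
In particular, $\{\sigma_k\}$ is eventually decreasing. Lemma 3.6 now yields
$$
z_{j,r}-w_k=s_{j,r}\,(u_{j,r}+o(1)).
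$$
The points $y_i$ come from iterations $k-M,\dots,k-1$, and their directions $u_{j,r}$ run through all $n$ coordinate vectors. Thus $V_k$ differs by $o(1)$ from a permutation matrix, and $Y_k=HV_k+o(1)$.

For large $k$, both matrices are invertible, $\|V_k^{-1}\|\le2$, and $\max_i\|y_i-w_k\|\le2\sigma_{k-M}$. Hence $\eta_k\le6k\sigma_{k-M}$, which tends to zero by (7). ∎

**Theorem 3.8.** *On every regular program in $\mathbb R^n$, Algorithm 3.2 has order at least $\lambda(2N-2,\lceil n/N\rceil)$.*

*Proof.* By Lemmas 3.6 and 3.7,
$$
E_{k+1}=O(s_{k,N}^2)=O\big(\sigma_k^2\,(k\sigma_{k-M})^{2N-2}\big).
$$
Taking logarithms, we obtain for every fixed $m$ and all large $k$
$$
L_{k+1}\ge2\sum_{i=0}^{m-1}L_{k-i}+(2N-2)\sum_{i=0}^{m-1}L_{k-M-i}-O(k^2).
$$
Let $1<p<\lambda(2N-2,M)$. Then $2+(2N-2)p^{-M}>p-1$. For large $m$, it follows that
$$
\big(2+(2N-2)p^{-M}\big)\sum_{i=1}^mp^{-i}>1.
$$
Lemma 3.4 completes the proof. ∎

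**Example 2.** Apply Algorithm 3.1 to Example 1, with $m=2$, $\alpha_0=1$ and $w_k'$ omitted. For $k\ge1$, the point $\hat x_k$ is $e_1$ times the secant zero through $\alpha_{k-1}$ and $\alpha_k$. Also $R(te_1)=D(t)$. By (4),
$$
\alpha_k=\frac2{3^{p_k}-1},\qquad p_0=1,\quad p_1=2,\quad p_{k+1}=2p_k+2p_{k-1}.
$$
The order is exactly $1+\sqrt3$. The table compares the exponents $p_k$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Dinkelbach method | 1 | 2 | 4 | 8 | 16 | 32 | 64 |
| Algorithm 3.1 | 1 | 2 | 6 | 16 | 44 | 120 | 328 |

## 4 A lower bound for all deterministic methods

Throughout this section,
$$
\mathcal F=[-1,1]^n,\qquad f_2(x)=2+\langle e_1,x\rangle,\qquad\alpha_0=1.
$$

**Theorem 4.1.** *Let $N\ge1$, $n\ge N+2$ and $\lambda=\lambda(2N,\lfloor(n-2)/N\rfloor-1)$. There is $C=C(n,N)$ with the following property. For every method with $N$ evaluations, there is a numerator $f_1$, strongly convex on $\mathcal F$, such that the program is regular and*
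$$
|\alpha_k-\alpha^*|\ge\exp(-C\lambda^k)\qquad\text{for all }k\ge0.
$$
*If the method also announces an estimate $\beta_k$ when it submits $\alpha_k$, then $f_1$ can be chosen so that $|\beta_k-\alpha^*|$ obeys the same bound.*

As in [2], we hide perturbations behind double zeros at all revealed points. Used alone, this device would lose a factor $3$ in the exponent at every evaluation.

To avoid that loss, we move the minimizer in a direction orthogonal to the recent gradients, in the spirit of [7]. The perturbation is built from a directional derivative of the current numerator. This derivative vanishes at *every* subproblem solution, so subproblems do not use up dimensions.

- Lemma 4.2 describes a family of regular programs and their stability.
- Lemma 4.3 constructs the answers one query at a time.
- Section 4.3 passes to the limit and evaluates the rate.

### 4.1 A family of regular programs

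Let $U_r=\{\zeta\in\mathbb C^n:\operatorname{dist}(\zeta,\mathcal F)<r\}$. Write $\|p\|_j$ for the supremum of $|p|$ on $U_{1+2^{-j}}$, and $\|p\|_\infty$ for the supremum on $U_1$. These norms are nonincreasing in $j$.

Let $p$ be holomorphic on $U_1$ and real at real points. Cauchy's estimates along complex lines give
$$
\|\nabla p(x)\|\le\|p\|_\infty,\qquad\|\nabla^2p(x)\|\le2\|p\|_\infty\qquad(x\in\mathcal F). \tag{8}
$$
For a polynomial $p$ and a real unit vector $u$, they also give
$$
\|\partial_up\|_{j+1}\le2^{j+1}\|p\|_j. \tag{9}
$$

Call a numerator $f=\frac12\|x\|^2+h$ *admissible* if $h$ is holomorphic on $U_1$, real at real points, and $\|h\|_\infty\le\frac14$. By (8), $\frac12I\preceq\nabla^2f\preceq\frac32I$ on $\mathcal F$.

**Lemma 4.2.** *Let $f$ be admissible.*

*(a) For every real $\alpha$, the maximizer $x_\alpha$ is unique and $\nabla f(x_\alpha)\in\mathbb Re_1$.*

*(b) The program is regular. Its optimal value $a$ and minimizer $\xi$ satisfy $|a|\le\frac14$, $\|\xi\|\le\frac12$ and $\nabla f(\xi)=ae_1$.*

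*(c) $\|x_\alpha-\xi\|\ge\frac12\min\{1,|\alpha-a|\}$.*

*(d) If $\tilde f=f+q$ is also admissible, with optimal value $\tilde a$ and minimizer $\tilde\xi$, then*
$$
|\tilde a-a|\le|q(\xi)|+\|\nabla q(\xi)\|^2,\qquad\|\tilde\xi-\xi\|\le2|\tilde a-a|+2\|\nabla q(\xi)\|.
$$

*Proof.* (a) The function $f-\alpha f_2$ is strongly convex on $\mathcal F$. Let $i\ge2$. Since $|\partial_ih|\le\frac14$, its $i$th partial derivative is positive on the face $\langle e_i,x\rangle=1$ and negative on the opposite face. The minimizer lies on neither face, so $\partial_if(x_\alpha)=0$.

(b) We have $f\ge-\frac14$, $f_2\ge1$ and $f(0)\le\frac14$, so $|a|\le\frac14$. The minimizers of the ratio are the maximizers of (1) at $\alpha=a$. At this parameter, the argument in (a) also applies to $i=1$.

Thus $\xi$ is unique and interior, and $\nabla f(\xi)=ae_1$. It follows that $\|\xi\|=\|ae_1-\nabla h(\xi)\|\le\frac12$. Finally, $\nabla^2R(\xi)=\nabla^2f(\xi)/f_2(\xi)\succ0$.

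(c) If $x_\alpha$ is on the boundary, then $\|x_\alpha-\xi\|\ge\frac12$. Otherwise,
$$
|\alpha-a|=\|\nabla f(x_\alpha)-\nabla f(\xi)\|\le\tfrac32\|x_\alpha-\xi\|.
$$

(d) The function $\psi=\tilde f-af_2$ satisfies $\psi(\xi)=q(\xi)$ and $\nabla\psi(\xi)=\nabla q(\xi)$. By strong convexity, $\psi\ge q(\xi)-\|\nabla q(\xi)\|^2$ on $\mathcal F$. The first bound follows because $\tilde a-a=\min_{\mathcal F}\psi/f_2$ and $f_2\ge1$. The second follows from
$$
\tfrac12\|\tilde\xi-\xi\|\le\|\nabla\tilde f(\tilde\xi)-\nabla\tilde f(\xi)\|=\|(\tilde a-a)e_1-\nabla q(\xi)\|. \qquad ∎
$$

### 4.2 Construction of the answers

By adding unused evaluations, we may assume that each iteration makes exactly $N$. Number all queries, subproblems and evaluations together, by $1,2,\dots$. Let $z_j$ be the point revealed by query $j$. Define an index $i(j)\le j$ as follows.

- If query $j+1$ is a subproblem, set $i(j)=j$.
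- If it is an evaluation, let $W_j$ index the last $n-2$ evaluation queries up to and including $j+1$, or all of them if there are fewer. Let $i(j)$ be the index of the latest evaluation query before these, or $0$ if there is none.

Set
$$
t_j=\frac{2^{-j}}{200\sqrt n},\qquad d_0=1,\qquad d_{j+1}=t_j^4\,d_j\,d_{i(j)}^2. \tag{10}
$$
The sequence $\{d_j\}$ decreases, and $\sum_jt_j\le1/100$.

**Lemma 4.3.** *There are admissible polynomials $f^{(j)}=\frac12\|x\|^2+h_j$, with optimal values $a_j$ and minimizers $\xi_j$, and real polynomials $P_j$, such that the following hold for all $j\ge0$.*

*(i) The answers to the first $j$ queries are correct for $f^{(j)}$.*

*(ii) $\|P_j\|_j\le1$, $P_j(z_1)=\dots=P_j(z_j)=0$, and $|P_j(\xi_j)|=d_j$.*

*(iii) The increment $q_j=h_{j+1}-h_j$ vanishes with its gradient at $z_1,\dots,z_j$, and*
$$
\|q_j\|_{j+1}\le t_j,\qquad|q_j(\xi_j)|\le t_jd_j^2,\qquad\|\nabla q_j(\xi_j)\|\le2t_jd_j.
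$$

*(iv) If query $j+1$ is a subproblem at $\alpha$, with announced estimate $\beta$, then*
$$
\min\{|\alpha-a_{j+1}|,|\beta-a_{j+1}|\}\ge t_jd_j^2/48.
$$

*Proof.* Start with $h_0=0$ and $P_0=1$. Suppose that $f^{(0)},\dots,f^{(j)}$ and $P_0,\dots,P_j$ have been constructed.

We first record what follows from any choice of $q_j$ satisfying (iii). We have $\|h_{j+1}\|_{j+1}\le1/100$, so $f^{(j+1)}$ is admissible. Earlier values and gradients are unchanged. Earlier maximizers remain maximizers, because optimality in a convex subproblem depends only on the gradient at the point.

By Lemma 4.2(d), for all $l\le j$,
$$
|a_{l+1}-a_l|\le2t_ld_l^2,\qquad\|\xi_{l+1}-\xi_l\|\le8t_ld_l. \tag{11}
$$
Summing gives $\|\xi_{j+1}-\xi_i\|\le d_i/2$ for $i\le j$. Each $P_i$ is $1$-Lipschitz on $\mathcal F$ by (8), so
$$
|P_i(\xi_{j+1})|\ge d_i/2\qquad(i\le j). \tag{12}
$$

In each case below, we choose $q_j$ and answer query $j+1$ according to $f^{(j+1)}$. We also find a real polynomial $P$ with
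$$
\|P\|_{j+1}\le1,\qquad P(z_1)=\dots=P(z_{j+1})=0,\qquad|P(\xi_{j+1})|\ge d_{j+1}. \tag{13}
$$
Multiplying $P$ by a constant in $(0,1]$ then gives $P_{j+1}$. Write $t=t_j$ and $d=d_j$.

**Case 1: query $j+1$ is a subproblem at $\alpha$.** For $s\in[0,t]$, the increment $sP_j^2$ satisfies (iii), by (ii) and (8). Let $a(s)$ be the resulting optimal value. It is continuous in $s$, and $a(0)=a_j$. Applying (12) to the choice $s=t$ and using $f_2\le3$, we get
$$
a(t)\ge a_j+td^2/12.
$$
Two open intervals of radius $td^2/48$ cannot cover a closed interval of length $td^2/12$. Hence some $s\in[0,t]$ satisfies (iv). Take $q_j=sP_j^2$.

By Lemma 4.2(c), the returned maximizer satisfies $\|z_{j+1}-\xi_{j+1}\|\ge td^2/96$. Let $u$ be the unit vector pointing from $z_{j+1}$ to $\xi_{j+1}$, and put
$$
P(x)=t\,P_j(x)\,\langle u,x-z_{j+1}\rangle.
$$
The affine factor has modulus at most $2\sqrt n+2\le1/t$ on $U_2$. By (12),
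$$
|P(\xi_{j+1})|\ge t^2d^3/192\ge t^4d^3=d_{j+1}.
$$
Thus (13) holds.

**Case 2: query $j+1$ is an evaluation at $z_{j+1}$.** Write $i=i(j)$. Choose a unit vector $u$ orthogonal to $e_1$ and to $\nabla f^{(j)}(z_l)$ for all $l\in W_j$. This is possible because there are at most $n-1$ conditions. Put
$$
\ell=\partial_uf^{(j)},\qquad P=t\,P_i\,\ell,\qquad q_j=t\,P_j\,P.
$$
The polynomial $\ell$ vanishes at $z_l$ for $l\in W_j$. By (i) and Lemma 4.2(a),(b), it also vanishes at all returned maximizers and at $\xi_j$. The remaining evaluation points are zeros of $P_i$. Hence $P$ vanishes at $z_1,\dots,z_{j+1}$ and at $\xi_j$.

By (9),
$$
\|\ell\|_{j+1}\le\sqrt n+2+2^{j+1}/100\le1/t.
$$
So $\|P\|_{j+1}\le1$ and $\|q_j\|_{j+1}\le t$. Moreover, $q_j(\xi_j)=0$ and $\|\nabla q_j(\xi_j)\|=td\,\|\nabla P(\xi_j)\|\le td$. Both factors $P_j$ and $P$ vanish at $z_1,\dots,z_j$. This proves (iii).

It remains to bound $|P(\xi_{j+1})|$ from below. Since $u\perp e_1$, Lemma 4.2(b) gives, at the point $\xi_{j+1}$,
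$$
0=\partial_uf^{(j+1)}=\ell\,\big(1+t^2\partial_u(P_jP_i)\big)+t^2P_jP_i\,\partial_u^2f^{(j)}.
$$
The bracket has modulus at most $2$ by (8), and $\partial_u^2f^{(j)}\ge\frac12$. Using (12), we obtain $|\ell(\xi_{j+1})|\ge t^2d\,d_i/16$. Therefore
$$
|P(\xi_{j+1})|\ge t^3d\,d_i^2/32\ge d_{j+1}.
$$
Thus (13) holds in this case too. ∎

### 4.3 Convergence order on the limiting program

*Proof of Theorem 4.1.* By Lemma 4.3(iii), $h_j$ converges uniformly on $U_1$ to a holomorphic function $h$. The numerator $f_1=\frac12\|x\|^2+h$ is admissible, so it is strongly convex on $\mathcal F$ and the program is regular. Also $a_j\to\alpha^*$.

For $l\ge j$, the increment $q_l$ changes neither the value nor the gradient at $z_j$. All answers are therefore correct for $f_1$, and the constructed queries are those the method makes on this one program.

The subproblem at $\alpha_k$ is query $j+1$ with $j=k(N+1)$. By (10) and (11),
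$$
|\alpha^*-a_{j+1}|\le d_{j+1}^2\le t_jd_j^2/96.
$$
Lemma 4.3(iv) then gives
$$
\min\{|\alpha_k-\alpha^*|,|\beta_k-\alpha^*|\}\ge t_jd_j^2/96. \tag{14}
$$

Put $\Lambda_k=\ln(1/d_{k(N+1)})$, with $\Lambda_k=0$ for $k<0$. Let $\mu=\lfloor(n-2)/N\rfloor-1\ge0$.

Suppose that query $j+1$ is an evaluation in iteration $k$. Since $n-2\ge(\mu+1)N$, either $i(j)=0$ or query $i(j)$ belongs to iteration $k-\mu-1$ or earlier. In both cases, $\ln(1/d_{i(j)})\le\Lambda_{k-\mu}$.

Applying (10) to the one subproblem and the $N$ evaluations of iteration $k$ yields
$$
\Lambda_{k+1}\le3\Lambda_k+2N\Lambda_{k-\mu}+C_1(k+1),
$$
where $C_1$ depends only on $n$ and $N$. Let $A_k=\max_{l\le k}\Lambda_l\lambda^{-l}$. Since $\lambda=3+2N\lambda^{-\mu}$,
$$
A_{k+1}\le A_k+C_1(k+1)\lambda^{-k-1}.
$$
Thus $A_k$ is bounded in terms of $n$ and $N$, and $\Lambda_k=O(\lambda^k)$. Substituting into (14) proves the theorem. ∎

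*Proof of Theorem 1.1.* The Dinkelbach method is quadratically convergent on regular programs. Together with Theorem 2.3 and Example 1, this gives $\omega_{\rm mon}(n,0)=2$. Theorems 3.1, 3.8 and 4.1 give (3).

For fixed $b>0$, we have $3\le\lambda(b,M)\le3+b3^{-M}$. Hence $(\lambda(b,M)/3)^M\to1$, and so $\lambda(b,M)-3\sim b3^{-M}$ as $M\to\infty$. Both exponents in (3) are $n/N+O(1)$. This proves the first asymptotic statement.

Now let $(N\ln n)/n\to c$. Then $n/N\to\infty$, and both exponents in (3) satisfy $M\sim n/N$.

For the upper bound in (3), we have $b=2N$ and $b^{1/M}\to e^c$. If $p>\max\{3,e^c\}$, then $bp^{-M}\to0$, so eventually $\lambda(b,M)<p$.

The lower bound in (3) is always at least $3$. If $3<p<e^c$, then $b=2N-2$ also satisfies $b^{1/M}\to e^c$. Hence $bp^{-M}\to\infty$, and eventually $\lambda(b,M)>p$. Both bounds therefore tend to $\max\{3,e^c\}$. ∎

## 5 Conclusion

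Whether the Dinkelbach method admits a monotone acceleration depends on the information available. With subproblems alone, the classical iteration is already optimal in the sense of Theorem 2.3, and the interval scheme of [3] is optimal in the sense of Theorem 2.4.

On regular programs, one further evaluation per iteration gives monotone order at least $3$, and two give more than $3$. For fixed $N\ge2$, the excess over $3$ is of size $3^{-n/N}$ as $n\to\infty$. Giving up monotonicity can enlarge this excess by at most a constant factor.

Two questions remain open.

1. What is the exact value of $\omega(n,N)$, and does it equal $\omega_{\rm mon}(n,N)$ for $N\ge2$?
2. Does the order bound of Theorem 4.1 extend to randomized methods?
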